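# A Short Proof that the SIS Source Estimator is a Jordan Center

Claude

*Autonomous unpublished manuscript*

## Abstract

An infection spreads over a tree under the Susceptible-Infected-Susceptible (SIS) model, and the infected nodes are observed once, at an unknown time. Luo and Tay showed that on an infinite regular tree, the most likely infection path starts at a Jordan center of the observed set. We give a short proof, which projects an arbitrary infection path onto balls growing around the center. With a different count, the same projection proves the result on every tree with finite degrees.

## 1. Introduction

A patient may catch the same disease twice, and a repaired computer may be compromised again. SIS models describe infections of this kind, where recovery gives no protection [1]. The origin of such an infection is hard to locate from a snapshot, because a node that has recovered looks the same as one that was never reached.

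Shah and Zaman [2] studied source estimation for infections without recovery. For recovery with permanent immunity, Zhu and Ying [3] proposed taking the source of the most likely infection path, and showed that on infinite trees it is a Jordan center of the infected nodes. Luo and Tay [4, Theorem 1] obtained this conclusion for the SIS model on infinite regular trees. Luo, Tay and Leng [5] later allowed two different infection probabilities, still on regular trees, and left other topologies open.

The proofs in [4, 5] follow the plan of [3]. They optimize the elapsed time for a fixed source, compare the optimal paths of neighboring sources, and then move to the center along nodes of decreasing eccentricity. In [4], the first two steps rest on a description of the first infection times in an optimal path [4, Lemma 1], whose proof is omitted there.

In this paper, one construction replaces these steps, and no description of optimal paths is needed. The likelihood of a path is a decreasing function of the sizes of its infected sets and of their boundaries. Projecting onto a ball increases neither size, and it lets us discard the initial time slots of any path that is longer than necessary. Comparing a path with a time-shifted one is an idea from [3, 4], and nearest-point projection in a tree is a standard tool. Our contribution is to apply the projection to the whole path and to control its effect on the boundaries. No earlier result is assumed.

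Section 2 sets up the model. Section 3 contains the complete proof of the theorem of [4]. That theorem is worded for an "infinite tree" under a standing assumption of regularity, and Section 4 shows that the assumption can be dropped. Section 5 concludes.

## 2. Problem Formulation

Let $G=(V,E)$ be a tree with finite degrees, and let $d$ be its graph distance. For $S\subseteq V$, let $N[S]$ consist of the nodes of $S$ and their neighbors. We call $\partial S=N[S]\setminus S$ the *boundary* of $S$.

Fix $q\in(0,1)$. Initially a single node, the *source*, is infected. If $S$ is the infected set in some time slot, then each node of $N[S]$ is infected in the next slot with probability $q$, independently, and all other nodes are uninfected.

We observe a finite non-empty infected set $V_I$. An *infection path* with source $v$ and duration $t\ge0$ is a sequence of sets $A=(A_0,\dots,A_t)$ such that

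$$A_0=\{v\},\qquad A_{i+1}\subseteq N[A_i]\quad(0\le i<t),\qquad A_t=V_I .$$

Its likelihood, given its source, is

$$P(A)=\prod_{i=0}^{t-1}q^{|A_{i+1}|}(1-q)^{|A_i|+|\partial A_i|-|A_{i+1}|}.\tag{1}$$

Let $\mathcal X_v$ be the set of infection paths with source $v$, of any duration. The estimator of [3, 4] is

$$\hat s\in\arg\max_{v\in V}\ \max_{A\in\mathcal X_v}P(A).\tag{2}$$

**Definition 1** ([3]). The *infection eccentricity* of $v$ is $\bar d(v,V_I)=\max_{u\in V_I}d(v,u)$. A node minimizing it is a *Jordan infection center*. We denote the minimum value by $r$.

Since the infection advances by at most one edge per slot, a path with source $v$ and duration $t$ satisfies

$$t\ \ge\ \bar d(v,V_I)\ \ge\ r.\tag{3}$$

A path of duration $r$ therefore starts at a Jordan infection center. Our task is to show that longer paths are never optimal.

## 3. Source Estimation for Regular Trees

### 3.1. Projection of an infection path

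The two lemmas of this subsection do not use regularity. For a path $A$ of duration $t$, put

$$a(A)=\sum_{i=0}^{t-1}|A_i|,\qquad b(A)=\sum_{i=0}^{t-1}|\partial A_i| .$$

**Lemma 1.** *Every infection path satisfies*

$$P(A)=\Big(\frac q{1-q}\Big)^{|V_I|-1}q^{a(A)}(1-q)^{b(A)}.$$

*Proof.* Substitute $\sum_{i=0}^{t-1}|A_{i+1}|=a(A)+|V_I|-1$ in (1). ∎

Root $G$ at a Jordan infection center $c$. The *depth* of a node is its distance from $c$, and $T_z$ consists of $z$ and its descendants. For $i\ge0$, let $\pi_i$ be the projection onto the ball of radius $i$ around $c$. It fixes the nodes of depth at most $i$, and sends each deeper node to its ancestor of depth $i$.

Given a path $A$ of duration $r+k$, we renumber its slots so that $A=(A_{-k},\dots,A_r)$. Its *projection* is

$$B=(B_0,\dots,B_r),\qquad B_i=\pi_i(A_i).\tag{4}$$

**Lemma 2.** *The projection $B$ is an infection path with source $c$. If $k\ge1$, then $a(B)<a(A)$.*

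*Proof.* All the sets $A_i$ are non-empty, since $V_I$ is. Thus $B_0=\{c\}$. Also $B_r=V_I$, because the nodes of $V_I$ have depth at most $r$.

Let $0\le i<r$ and $x\in A_{i+1}$, and choose $y\in A_i$ with $d(x,y)\le1$. If $y$ has depth at most $i$, then $\pi_i(y)=y$ and $\pi_{i+1}(x)=x$. Otherwise $x\in T_z$ for $z=\pi_i(y)$, so $\pi_{i+1}(x)$ is $z$ or a child of $z$. In both cases $\pi_{i+1}(x)\in N[B_i]$, so $B$ is an infection path.

Finally, $|B_i|\le|A_i|$ for $i\ge0$, and for $k\ge 1$ the sum $a(A)$ has the extra term $|A_{-k}|=1$. ∎

### 3.2. Source of the most likely infection path

**Lemma 3.** *If $G$ is an infinite regular tree, then $|\partial\pi_i(S)|\le|\partial S|$ for every finite $S\subseteq V$ and every $i\ge0$.*

*Proof.* The set $\pi_i(S)$ is obtained by replacing $S\cap T_z$ with $\{z\}$, in turn for each $z$ of depth $i$ with $S\cap T_z\ne\emptyset$. It suffices to treat one such replacement, whose result we call $S'$.

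Let $\delta\ge2$ be the degree of $G$. Every edge extends in either direction to a *ray*, that is, an infinite walk without repeated nodes. A ray starting in the finite set $S$ has a first node outside $S$, and this node lies in $\partial S$.

Suppose that $z\in S$. Then $\partial S'$ and $\partial S$ agree outside $T_z$. Inside $T_z$, the set $\partial S'$ consists of the children of $z$. Taking one ray from $z$ through each child gives as many distinct nodes of $\partial S\cap T_z$.

Suppose that $z\notin S$. Every node of $\partial S'$ is a neighbor of $z$ or lies in $\partial S\setminus T_z$, so it suffices to find $\delta$ nodes in $\partial S\cap T_z$. From one node of $S\cap T_z$, follow $\delta$ rays with different first edges, and stop each at its first node outside $S$. The stopping nodes are distinct. They lie in $T_z$, because a ray can leave $T_z$ only through $z\notin S$. ∎

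**Theorem 1** (Luo and Tay [4]). *Let $G$ be an infinite regular tree. A most likely infection path exists, and every such path has duration $r$. In particular, the estimator (2) satisfies*

$$\hat s\in\arg\min_{v\in V}\bar d(v,V_I).$$

*Proof.* Let $A$ have duration greater than $r$, and let $B$ be its projection. Lemma 2 gives $a(B)<a(A)$, and Lemma 3 gives $b(B)\le b(A)$. Hence $P(B)>P(A)$ by Lemma 1.

Infection paths exist because $G$ is connected, and only finitely many have duration $r$ because the degrees are finite. The maximum likelihood is therefore attained, and only by paths of duration $r$. By (3), their sources are Jordan infection centers. ∎

The center $c$ was arbitrary. The proof thus also shows that every Jordan infection center scores strictly higher in (2) than every node that is not a center.

## 4. Source Estimation for General Trees

Regularity was used only in Lemma 3. On a general tree that lemma can fail, since a node may be projected to an ancestor of larger degree. However, the inequality $b(B)\le b(A)$ remains true if we choose the center suitably.

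In the next two lemmas, $G$ is any tree with finite degrees, and $A=(A_{-k},\dots,A_r)$ is an infection path with source $v$ and $k\ge1$. We take as root a Jordan infection center $c$ *nearest to $v$*, define $B$ by (4), and write $U_i=A_{-k}\cup\dots\cup A_i$.

**Lemma 4.** *For $0\le i\le r$, the set $U_i$ contains all ancestors of its nodes. In particular, $B_i\subseteq U_i$.*

*Proof.* Each $U_i$ is connected, so it suffices to show that $c\in U_0$. This is clear if $c=v$. Otherwise, the neighbor $u$ of $c$ in the direction of $v$ is not a center, so some $l\in V_I$ has $d(u,l)>r$. As $d(c,l)\le r$, it follows that $d(c,l)=r$ and that the edge $uc$ separates $v$ from $l$.

Tracing the infection of $l$ backwards gives nodes $x_j\in A_j$ with $x_{-k}=v$, $x_r=l$ and $d(x_j,x_{j+1})\le1$. Some $x_j$ must equal $c$. Then $r=d(c,l)\le r-j$, so $j\le0$. ∎

**Lemma 5.** *We have $b(B)\le b(A)$.*

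*Proof.* We may assume $r\ge1$, since otherwise $b(B)=0$. Call $x\in\partial A_i$ *old* if $x\in N[A_j]$ for some $j<i$, and *new* otherwise. Use the same terms for $B$. We count the two kinds separately.

*New nodes.* The source $v$ is never new. Every other node $x\in N[U_{r-1}]$ is new exactly once, at the first $i$ with $x\in N[A_i]$. So new nodes contribute $|N[U_{r-1}]|-1$ to $b(A)$. In the same way they contribute $|N[B_0\cup\dots\cup B_{r-1}]|-1$ to $b(B)$, which is no larger by Lemma 4.

*Old nodes.* For each $0\le i<r$, we construct an injection $f$ from the old nodes of $\partial B_i$ to those of $\partial A_i$. Let $x\in\partial B_i$, with $x\in N[B_j]$ for some $j<i$. Then $x$ has depth at most $i$, and $x\in N[U_{i-1}]$ by Lemma 4. Also $x\notin A_i$, because $\pi_i(x)=x\notin B_i$.

- If $x\in\partial A_i$, then $x$ is old for $A$, and we set $f(x)=x$.
- Otherwise, choose a neighbor $y\in B_i$ of $x$. Then $y\notin A_i$, so $y$ has depth $i$ and has a descendant in $A_i$, and $x$ is the parent of $y$. Walk from $y$ down to this descendant, and let $f(x)$ be the last node before the walk first enters $A_i$. Then $f(x)\in\partial A_i$. It is old, because Lemma 4 gives $f(x)\in U_i\setminus A_i\subseteq U_{i-1}$.

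In the first case, $\pi_i(f(x))$ lies outside $B_i$ and equals $x$. In the second, it lies in $B_i$ and its parent is $x$. Hence $f(x)$ determines $x$. ∎

**Theorem 2.** *Theorem 1 holds for every finite or infinite tree with finite degrees.*

*Proof.* Repeat the proof of Theorem 1, rooting $G$ at a center nearest to the source of $A$ and using Lemma 5 in place of Lemma 3. ∎

**Remark.** Theorem 2 extends to the model of [5], in which a boundary node becomes infected with probability $q$ and an infected node stays infected with probability $p$, provided $0<q\le p<1$. Let $n(A)=\sum_i|A_{i+1}\setminus A_i|$ and $m=|V_I|-1$. A path has $n$ infections, $b-n$ failed infections, $n-m$ recoveries, and $a+m-n$ instances of a node staying infected. Therefore

$$P(A)=\Big(\frac p{1-p}\Big)^{m}p^{a(A)}(1-q)^{b(A)}\rho^{\,n(A)},\qquad \rho=\frac{q(1-p)}{p(1-q)}\le1,$$

and it remains to check that $n(B)\le n(A)$. By Lemma 4, the number of first infections in $B$ is at most $|U_r|-1$, which is the number in $A$. If $x\in B_{i+1}\setminus B_i$ is a reinfection, then $x\in B_j\subseteq U_j$ for some $j<i$. Thus $x$ has depth less than $i$, so $x\in A_{i+1}\setminus A_i$ is also a reinfection in $A$.

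## 5. Conclusion

Any SIS infection path on a tree that lasts longer than the minimum infection eccentricity can be projected to a strictly more likely path starting at a Jordan infection center. This gives a short proof of the theorem of Luo and Tay, and shows that it does not require regularity. The argument relies on each node having a unique chain of ancestors, and it does not address networks with cycles or infections with several sources.
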